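# Rowdy Crowds with Few Tasks: A Sharp Adversarial Threshold for Bounded-Error Dawid–Skene Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many colluding adversaries a peer prediction mechanism can withstand when the crowd grows but the number of tasks does not. We work in the rowdy crowd model of Schoenebeck, Yu, and Zhang, where rational agents use task-independent strategies. Payments are bounded, and truth-telling must beat uninformed play by a margin that does not shrink with the crowd. The prior is an unknown Dawid–Skene model with $K$ labels and $K$ signals, in which each wrong signal has probability at most $\eta<1/K$ and label probabilities are bounded away from zero.

The critical fraction of adversaries is exactly
$$\alpha^*=\frac{1-K\eta}{1-(K-1)\eta}.$$
For $\alpha<\alpha^*$, a fixed number of tasks makes truth-telling an exact equilibrium and gives $\epsilon$-informed truthfulness with $\epsilon$ exponentially small in the number of agents. As $\alpha$ rises to $\alpha^*$, the optimal number of tasks is $\Theta(\log\frac1{\alpha^*-\alpha})$. For $\alpha\ge\alpha^*$, no fixed number of tasks allows $\epsilon$ to vanish. For $\alpha^*<\alpha<1$, large crowds need $\Theta(\log\frac1\epsilon)$ tasks.

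Our mechanisms come from a reduction to list decoding, and they work even when the labels cannot be recovered.

**CCS CONCEPTS:** • Theory of computation → Algorithmic mechanism design.

**KEYWORDS:** peer prediction, adversarial agents, lower bounds, list decoding

## 1 INTRODUCTION

A crowdsourcing platform can usually recruit more workers, but it cannot keep any one of them for long. The number of questions each worker must answer is therefore a central cost of peer prediction, in which workers are paid by comparing their reports. When all workers are rational this cost is well understood: Kong [11] showed that $2K$ questions with $K$ possible answers suffice for exact truthfulness.

Some workers, however, want to disrupt the platform and do not care about payment. Schoenebeck, Yu, and Zhang [16] call a mixture of rational and adversarial workers a *rowdy crowd*. They ask that truth-telling pay within $\epsilon$ of any other strategy profile, and more than uninformed play, whatever the adversary does. For the symmetric Dawid–Skene model they achieve this when the adversarial fraction $\alpha$ is below both $1/2700$ and a prior-dependent constant. Their error vanishes as the numbers of agents and tasks both grow.

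Must the number of tasks grow? If the crowd reveals the label of every task, one expects not, since the recovered labels can serve as a trusted peer. This suggests that a fixed number of tasks works just as long as labels can be recovered. For binary questions with error rate $\eta$, recovery fails once $(1-\alpha)(1-\eta)<1/2$, because the adversary can then tie the vote on a task. We show that a fixed number of tasks tolerates exactly twice that fraction of adversaries, and no more.

**Our Contributions.** We consider Dawid–Skene priors with equally many signals and labels, payments in $[0,1]$, and task-independent rational strategies. We write $\gamma$ for the margin by which truth-telling beats uninformed play.

First, we give a meta-algorithm that reduces mechanism design to *list decoding* (Sect. 4). Suppose the peers' reports on $2KL$ tasks can be narrowed down to $L$ candidate label vectors. We construct a payment whose expectation is the same for every list that contains the truth, and is no higher for any other list. The other candidates may be chosen by the adversary.

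Second, we show that $L$ can be chosen independently of the number of tasks when $\alpha$ is below the *separation distance* between every two rows of the confusion matrix (Sect. 5). For compact classes of nondegenerate priors satisfying this condition, we obtain mechanisms with a constant number of tasks.

Third, we prove a lower bound for all mechanisms (Sect. 6). Suppose the permissible priors include a neighborhood of a prior in which separation distances below $\alpha$ link every label to a common root. Then, with $n$ agents and $m$ tasks,
$$\gamma\le C^m(\epsilon+e^{-cn}).$$

The two thresholds coincide for the bounded-error priors of the abstract, for every $K$. They also coincide for every compact class of nondegenerate binary priors that is the closure of its interior (Sect. 7).

For example, take binary questions with error rates of at most 20%. In a large crowd, 8 tasks suffice when half of the agents are adversarial, and 28 suffice when 70% are. At 75%, no fixed number of tasks suffices.

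### 1.1 Related Work

Multi-task peer prediction began with Dasgupta and Ghosh [5]. Informed truthfulness is due to Shnayder et al. [17], and the mutual information approach to Kong and Schoenebeck [13]. The closest work is [16], whose model and solution concept we use. That paper reduces mechanism design to robust estimation and proves no lower bounds. To our knowledge, the threshold for a bounded number of tasks in this model has not been studied.

The idea of paying with products of determinants on disjoint tasks is Kong's [11]. Aznag et al. [2] and Kong [12] prove matching task lower bounds, without adversaries, for payments that obey a data-processing inequality. Zheng, Yu, and Chen [19] study other limits of multi-task elicitation. Frongillo [7] shows that Kong's mechanism loses informed and dominant truthfulness when strategies may act jointly on all tasks, as an adversary's can. Our lower bound moves probability mass along a path that ends at an uninformative distribution, as does an argument in [12]. There the payment is constant along the path because of data processing. Here it is nearly constant because of an attack.

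In robust statistics, list-decodable learning was introduced by Balcan, Blum, and Vempala [3] and developed by Charikar, Steinhardt, and Valiant [4]. Steinhardt, Valiant, and Charikar [18] curate items from a mostly adversarial crowd, with the help of some trusted ratings. Our attack builds on the standard indistinguishability argument for Huber's contamination model [8], which Qiao and Valiant [14] apply to batches.

## 2 MODEL

We have $n$ agents and $m$ tasks. Labels and signals lie in $[K]$, where $K\ge2$. A *symmetric Dawid–Skene prior* [6] is a pair $P=(w,\Gamma)$ of a probability row vector $w$ and a row-stochastic $K\times K$ matrix $\Gamma$ with rows $\Gamma_a$. The labels $Y_1,\dots,Y_m$ are i.i.d. from $w$. Given $Y=y$, the agents' signal vectors $X_i\in[K]^m$ are independent with law
$$\Gamma^y(x):=\prod_{s=1}^m\Gamma_{y_s,x_s}.$$

A prior is *nondegenerate* if $w$ is positive and $\Gamma$ is invertible. The designer knows only a class $\mathcal P$ containing the prior. An *interior prior* of $\mathcal P$ is a nondegenerate prior with positive entries such that all sufficiently close priors lie in $\mathcal P$. Distances $\|\cdot\|$ are entrywise maximum distances.

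Our main example is the **bounded-error class** $\mathcal P_\eta$. Fix $\eta,\kappa\in(0,1/K)$. Let $\mathcal G_\eta$ be the set of stochastic matrices whose off-diagonal entries are at most $\eta$, and put
$$\mathcal P_\eta=\{(w,\Gamma):\ \min_a w_a\ge\kappa,\ \Gamma\in\mathcal G_\eta\}.$$

### 2.1 Rational and Adversarial Agents

Fix $\alpha\in(0,1)$. An unknown set $\mathcal A$ of $\lfloor\alpha n\rfloor$ agents is adversarial. Their reports are an arbitrary function $\sigma_{\mathcal A}$ of their pooled signals. All guarantees below extend to randomized adversaries by averaging.

The remaining agents form the set $\mathcal R$ of rational agents. Agent $i\in\mathcal R$ chooses a stochastic matrix $\sigma_i$ and applies it independently to each signal, producing reports $\hat X_i$. Truth-telling, $\tau$, is the identity matrix. A strategy is *uninformed* if its rows are all equal.

### 2.2 Design Goal

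A mechanism pays agent $i$ an amount $\mathcal L_i(\hat X)\in[0,1]$, and $u_i$ denotes its expectation. The mechanism may depend on $\mathcal P$, $\alpha$, $n$, and $m$.

**Definition 2.1.** A mechanism is **$(\epsilon,\gamma)$-informed truthful** for $(\mathcal P,\alpha)$ if the following hold for all $P\in\mathcal P$, all $\mathcal A$, all $i\in\mathcal R$, and all adversarial strategies $\sigma_{\mathcal A},\sigma'_{\mathcal A}$.

1. Against $\sigma_{\mathcal A}$ and truthful rational peers, agent $i$ gains at most $\epsilon$ by deviating from $\tau$.
2. $u_i(\tau_{\mathcal R},\sigma_{\mathcal A})\ge u_i(\sigma_{\mathcal R},\sigma'_{\mathcal A})-\epsilon$ for every rational profile $\sigma_{\mathcal R}$.
3. $u_i(\tau_{\mathcal R},\sigma_{\mathcal A})\ge u_i(\theta_{\mathcal R},\sigma'_{\mathcal A})+\gamma$ for every profile $\theta_{\mathcal R}$ of uninformed strategies.

This is Definition 2.2 of [16] with the margin $\gamma$ made explicit. Without a margin, one could make $\epsilon$ small by scaling down all payments. The mechanisms of [16] also pay in $[0,1]$.

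**Definition 2.2.** The **task complexity** $m^*(\mathcal P,\alpha)$ is the least $m$ for which there are $\gamma>0$ and $\epsilon_n\to0$ such that, for all large $n$, an $(\epsilon_n,\gamma)$-informed truthful mechanism with $n$ agents and $m$ tasks exists. It is $\infty$ if there is no such $m$.

## 3 PRELIMINARY: SEPARATION AND EXTRAPOLATION

For labels $a\ne b$, the *separation distance* [1] is
$$\operatorname{sep}_\Gamma(b\to a)=\min\{t\in[0,1]:\ (1-t)\Gamma_b\le\Gamma_a\text{ entrywise}\}.$$
It is the fraction of reports that must be replaced to make a task with label $b$ look exactly like a task with label $a$.

**Definition 3.1.** Let $T$ range over rooted trees on $[K]$, and let $\pi(b)$ be the parent of $b$ in $T$. Define
$$\alpha_-(\Gamma)=\min_{a\ne b}\operatorname{sep}_\Gamma(b\to a),\qquad \alpha_+(\Gamma)=\min_T\ \max_{b\text{ not the root}}\operatorname{sep}_\Gamma(b\to\pi(b)).$$

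We always have $\alpha_-\le\alpha_+$, with equality when $K=2$.

We use Hoeffding's inequality freely. We also use Chebyshev's growth bound [15]: if $0<\rho\le1$ and a real polynomial of degree at most $m$ is bounded in absolute value by $M$ on $[-\rho,\rho]$, then its absolute value at $1$ is at most $(2/\rho)^mM$. Applying this to $t\mapsto H(q^\circ+t(q-q^\circ))$ gives the following.

**Lemma 3.2.** *Let $H$ be a polynomial of degree at most $m$ on the hyperplane $\{q\in\mathbb R^K:\sum_xq_x=1\}$. Let $q^\circ$ be a probability vector and $0<\rho\le1$. If $|H(q)|\le M$ whenever $\|q-q^\circ\|\le\rho$, then $|H(q)|\le(2/\rho)^mM$ for every probability vector $q$.*

## 4 META ALGORITHM

The Dawid–Skene mechanism of [16] estimates the labels and scores each agent against the estimate. We need only a short list.

**Definition 4.1.** An **$(L,\delta)$-list decoder** for $(\mathcal P,\alpha)$ maps the reports $\hat X_{-i}$ of agent $i$'s peers to a set $Z\subseteq[K]^m$ such that:

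- $|Z|\le L$ on every input;
- if the rational peers are truthful, then $\Pr[y\notin Z\mid Y=y]\le\delta$ for every $y$, every prior in $\mathcal P$, and every adversary.

Set $r=2L$ and $m=Kr$. A vector in $[K]^m$ is *balanced* if each symbol occurs $r$ times. Two vectors are *equivalent* if one is obtained from the other by permuting the symbols.

An *arrangement* of a balanced vector $z$ is an $r\times K$ array $M$ whose column $a$ lists the tasks $\{s:z_s=a\}$ in some order. Let $\operatorname{sgn}(a_1,\dots,a_K)$ be the sign of the permutation $(a_1,\dots,a_K)$, or $0$ if an entry repeats. Define
$$D_M(x)=\prod_{k=1}^r\operatorname{sgn}\big(x_{M(k,1)},\dots,x_{M(k,K)}\big).$$
These functions are the polytabloids of the representation theory of the symmetric group [10]. We use none of that theory.

> **MECHANISM 1: Payment from a list**
>
> **Input:** reports $\hat X$ on $m=2KL$ tasks, and an agent $i$.
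>
> 1. Run the list decoder on $\hat X_{-i}$ to obtain $Z$.
> 2. Form $Z^\circ$ by keeping one balanced member of $Z$ from each equivalence class that has one.
> 3. For $z\in Z^\circ$, let $\mathcal M_z$ be the set of arrangements $M$ of $z$ with $D_M(z')=0$ for every $z'\in Z$ not equivalent to $z$.
> 4. Pay $\mathcal L_i=\frac12\big(1+\psi_Z(\hat X_i)\big)$, where
> $$\psi_Z(x)=\sum_{z\in Z^\circ}\frac1{|\mathcal M_z|}\sum_{M\in\mathcal M_z}D_M(x).$$

For a prior $P$, put $G(P)=\frac12(\det\Gamma)^r\Pr[Y\text{ is balanced}]$.

**Theorem 4.2.** *Let $\mathcal P$ be a compact class of nondegenerate priors. Suppose $(\mathcal P,\alpha)$ has an $(L,\delta)$-list decoder on $2KL$ tasks, with $\delta<1/2$. Then Mechanism 1 is well defined, pays in $[0,1]$, and is $(\delta,\gamma)$-informed truthful with*
$$\gamma=(1-2\delta)\min_{P\in\mathcal P}G(P)>0.$$
*Moreover, against truthful rational peers and any adversary, truth-telling is an exact best response. It is strictly better than every strategy that is not a permutation.*

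The key identity is
$$\mathbb E[\psi_Z(\hat X_i)\mid Y,Z]=\det(\Gamma\sigma_i)^r\,\psi_Z(Y).\tag{1}$$
The function $\psi_Z$ equals $1$ at every balanced candidate, vanishes at every unbalanced vector, and never exceeds $1$. The mechanism therefore does not have to decide which candidate is true. Appendix A gives the proof.

## 5 PEER PREDICTION BELOW THE THRESHOLD

Theorem 4.2 requires a list that is shorter than the number of tasks by a factor of $2K$. We obtain one whose length does not depend on the number of tasks at all.

**Definition 5.1.** Let $\lambda>1$. A set $\mathcal G$ of stochastic matrices is **$\lambda$-separated** if, for every ordered pair $a\ne b$, there are a signal $x_{ab}$ and a number $q_{ab}>0$ with
$$\Gamma_{a,x_{ab}}\le q_{ab}\quad\text{and}\quad\Gamma_{b,x_{ab}}\ge\lambda q_{ab}\qquad\text{for all }\Gamma\in\mathcal G.$$

The set $\mathcal G_\eta$ is $\lambda$-separated with $\lambda=(1-(K-1)\eta)/\eta$: take $x_{ab}=b$ and $q_{ab}=\eta$.

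A *box* is a set $E=E_1\times\dots\times E_m\subseteq[K]^m$. Write $p_y(E)=\inf_{\Gamma\in\mathcal G}\Gamma^y(E)$.

> **ALGORITHM 1: List decoder with slack $\xi>0$**
>
> Output every $y\in[K]^m$ such that, for all boxes $E$,
> $$\tfrac1n\,\big|\{j\ne i:\hat X_j\in E\}\big|\ \ge\ (1-\alpha)\,p_y(E)-\xi.$$

**Lemma 5.2.** *Let $\mathcal G$ be $\lambda$-separated, and suppose $d:=1-1/\lambda-\alpha>0$. There are $\xi>0$ and an integer $L\le C(1+\log(1/d))$ such that, for every $m$ and every $n\ge2/\xi$, Algorithm 1 is an $(L,\,2^{Km}e^{-\xi^2n/2})$-list decoder for the priors with $\Gamma\in\mathcal G$. The constant $C$ depends only on $\mathcal G$ and $\lambda$.*

*If $K=2$, $\mathcal G=\mathcal G_\eta$, and $\lambda=(1-\eta)/\eta$, one may take any $L$ satisfying*
$$(1-\alpha)\big(\lambda-(\lambda-1)(1-\eta)^L\big)>1.$$

The idea is that many candidates can be assigned disjoint boxes whose probabilities, each under its own candidate, sum to almost $\lambda$ or more. To keep all of them on the list, the adversary would need about $(1-\alpha)\lambda n>n$ reports. Lemma 5.2 and the next theorem are proved in Appendix B.

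**Theorem 5.3.** *Let $\mathcal P$ be a compact class of nondegenerate priors, and suppose $\alpha<\alpha_-(\Gamma)$ for every $(w,\Gamma)\in\mathcal P$. There are $m$ and $\gamma,c>0$ such that, for all large $n$, Mechanism 1 on $m$ tasks with a suitable decoder is $(e^{-cn},\gamma)$-informed truthful. Truth-telling is an exact equilibrium against every adversary.*

**Remark.** Theorem 6.2 of [16] requires $\alpha<\min\{1/2700,\gamma_{DS}\}$. Here $\gamma_{DS}$ is the smallest KL divergence between two rows, divided by $4\max|\log\Gamma_{a,x}|$. If $\Gamma$ is positive and $t=\operatorname{sep}_\Gamma(b\to a)$, then $\Gamma_a=(1-t)\Gamma_b+t\nu$ for some distribution $\nu$. Convexity gives $D_{\rm KL}(\Gamma_a\|\Gamma_b)\le t\max|\log\Gamma_{b,x}|$. Hence $\alpha_-(\Gamma)\ge4\gamma_{DS}$.

## 6 A LOWER BOUND FOR ALL MECHANISMS

With enough adversaries, the same reports can be consistent with a label vector $z$ and with many single-task changes of $z$. We show that this defeats every mechanism with a fixed number of tasks.

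Fix a rooted tree on $[K]$ with parent map $\pi$. For $z\in[K]^m$, let $N(z)$ consist of $z$ and every $y$ that differs from $z$ in exactly one task $s$, with $\pi(y_s)=z_s$. Define
$$\Lambda_m(\Gamma)=\max_{z\in[K]^m}\ \sum_{x\in[K]^m}\ \max_{y\in N(z)}\Gamma^y(x).$$
The logarithm of the inner sum is known as maximal leakage [9].

**Theorem 6.1.** *Fix a class $\mathcal P$ with an interior prior $(w^*,\Gamma^*)$, a neighborhood $\mathcal B$ of $\Gamma^*$, a rooted tree, and $0\le\alpha_0<\alpha$. There are $C,c>0$, independent of $m$ and $n$, with the following property. If*
$$(1-\alpha_0)\,\Lambda_m(\Gamma)\le1\qquad\text{for all }\Gamma\in\mathcal B,\tag{2}$$
*then every $(\epsilon,\gamma)$-informed truthful mechanism for $(\mathcal P,\alpha)$ with $n$ agents and $m$ tasks satisfies*
$$\gamma\le C^m(\epsilon+e^{-cn}).\tag{3}$$

The proof, in Appendix C, has three stages.

1. The adversary can hide both a change of one label and a small change of $\Gamma$. Since the adversary must not affect truthful payments, this constrains the payment rule.
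2. These constraints let us merge a label into its parent while barely changing the truthful payment. After all labels are merged, we find that the payment is essentially a function of the marginal signal distribution $w\Gamma$.
3. Agents can move the marginal in any direction by adding noise, so this function is nearly constant. The truthful payment is then close to an uninformed one.

Polynomial extrapolation in the last two stages costs the factor $C^m$.

**Corollary 6.2.** *If $\mathcal P$ has an interior prior $(w^*,\Gamma^*)$ with $\alpha_+(\Gamma^*)<\alpha$, then (3) holds for all $m$ and $n$. In particular $m^*(\mathcal P,\alpha)=\infty$.*

*Proof.* Take a tree attaining $\alpha_+(\Gamma^*)$ and a number $\alpha_0$ strictly between $\alpha_+(\Gamma^*)$ and $\alpha$. Since $\Gamma^*$ is positive, $(1-\alpha_0)\Gamma_b\le\Gamma_{\pi(b)}$ for all non-root $b$ and all $\Gamma$ near $\Gamma^*$. Thus $(1-\alpha_0)\Gamma^y\le\Gamma^z$ for $y\in N(z)$, which gives (2) for every $m$. ∎

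The exponential dependence on $m$ has the right order, as an elementary independence test shows (Appendix D.1). Unlike Mechanism 1, this test comes with no guarantee of an exact equilibrium.

**Proposition 6.3.** *Let $\mathcal P$ be a compact class of nondegenerate priors. There are $C,c>0$ such that, for all large $m$ and all $n\ge2/(1-\alpha)$, a $(Ce^{-cm},1/2)$-informed truthful mechanism exists.*

## 7 THE THRESHOLD IN THE DAWID–SKENE MODEL

We now combine the two sides. Put
$$p=1-(K-1)\eta,\qquad\alpha^*=1-\frac\eta p,\qquad \ell(\alpha)=\log_{1/p}\frac{(1-\alpha)\,\alpha^*}{\alpha^*-\alpha}\quad\text{for }\alpha<\alpha^*.$$

**Theorem 7.1.** *Fix $K\ge2$ and $\eta,\kappa\in(0,1/K)$.*

1. *If $\alpha<\alpha^*$, then*
$$\ell(\alpha)\le m^*(\mathcal P_\eta,\alpha)\le C\,(1+\ell(\alpha)),$$
*where $C$ depends only on $K$ and $\eta$. For $K=2$ the upper bound can be taken to be $4\lfloor\ell(\alpha)\rfloor+4$. The upper bounds are achieved with error $e^{-\Omega(n)}$ and an exact truthful equilibrium.*
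2. *If $\alpha\ge\alpha^*$, then $m^*(\mathcal P_\eta,\alpha)=\infty$.*
3. *Fix $\alpha\in(\alpha^*,1)$ and $\gamma\in(0,1/2]$. There is $C'$ such that, for all small $\epsilon$ and all $n\ge C'\log(1/\epsilon)$, the least number of tasks in an $(\epsilon,\gamma)$-informed truthful mechanism for $(\mathcal P_\eta,\alpha)$ is $\Theta(\log(1/\epsilon))$, uniformly in $n$.*

For binary questions, separation distance gives the threshold for much more general classes.

**Theorem 7.2.** *Let $K=2$. Let $\mathcal P$ be a nonempty compact class of nondegenerate priors that is the closure of its set of interior priors. Put $\alpha^*(\mathcal P)=\min_{(w,\Gamma)\in\mathcal P}\alpha_-(\Gamma)$. Then $m^*(\mathcal P,\alpha)$ is finite for $\alpha<\alpha^*(\mathcal P)$ and infinite for $\alpha>\alpha^*(\mathcal P)$.*

Both proofs are in Appendix D.

## 8 CONCLUSION AND FUTURE WORK

For bounded-error Dawid–Skene priors, recruiting more agents can replace asking more questions exactly when $\alpha<\alpha^*$. Below the threshold, list decoding is enough to make the adversary's effect on truthful payments exponentially small in the size of the crowd. Above it, every mechanism with bounded payments and a fixed margin needs $\Omega(\log(1/\epsilon))$ tasks in a large crowd.

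Several questions remain. For $K\ge3$ and a general class of priors, our bounds leave the range between $\alpha_-$ and $\alpha_+$ open. The margin of Mechanism 1 is independent of $n$ but can be exponentially small in $m$, and we have not optimized it. We also do not treat models with more signals than labels, which [16] allows and in which finite-task mechanisms face further obstacles [12].

## REFERENCES

[1] D. Aldous and P. Diaconis. 1987. Strong uniform times and finite random walks. *Advances in Applied Mathematics* 8.

[2] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample complexity of peer prediction. arXiv:2608.16838.

[3] M.-F. Balcan, A. Blum, and S. Vempala. 2008. A discriminative framework for clustering via similarity functions. In *STOC*.

[4] M. Charikar, J. Steinhardt, and G. Valiant. 2017. Learning from untrusted data. In *STOC*.

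[5] A. Dasgupta and A. Ghosh. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *WWW*.

[6] A. P. Dawid and A. M. Skene. 1979. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.

[7] R. Frongillo. 2026. Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

[8] P. J. Huber. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

[9] I. Issa, A. B. Wagner, and S. Kamath. 2020. An operational approach to information leakage. *IEEE Transactions on Information Theory* 66.

[10] G. D. James. 1978. *The Representation Theory of the Symmetric Groups*. Springer.

[11] Y. Kong. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. In *SODA*.

[12] Y. Kong. 2026. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

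[13] Y. Kong and G. Schoenebeck. 2019. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation* 7.

[14] M. Qiao and G. Valiant. 2017. Learning discrete distributions from untrusted batches. arXiv:1711.08113.

[15] T. J. Rivlin. 1974. *The Chebyshev Polynomials*. Wiley.

[16] G. Schoenebeck, F.-Y. Yu, and Y. Zhang. 2021. Information elicitation from rowdy crowds. In *WWW*.

[17] V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed truthfulness in multi-task peer prediction. In *EC*.

[18] J. Steinhardt, G. Valiant, and M. Charikar. 2016. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*.

[19] S. Zheng, F.-Y. Yu, and Y. Chen. 2021. The limits of multi-task peer prediction. In *EC*.

## A PROOF OF THEOREM 4.2

Let $M$ be an arrangement of $z$. Then $D_M(z)=1$. Since $r$ is even, $D_M$ takes the same value at equivalent vectors. If $D_M(x)\ne0$, then $x$ takes every symbol once on each row of $M$, so $x$ is balanced.

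**Lemma A.1.** *Let $z$ be balanced and let $x$ be inequivalent to $z$. For a uniformly random arrangement $M$ of $z$, we have $\Pr[D_M(x)\ne0]\le1/r$.*

*Proof.* Suppose first that $x$ is constant on each set $\{s:z_s=a\}$. Since $x$ is inequivalent to $z$, two of these constants agree. Every row then has a repeat, so $D_M(x)=0$.

Otherwise $x$ is nonconstant on the tasks of some column. The columns are ordered independently, so condition on all the other columns. In each row, at most one symbol in the remaining position completes a permutation. Thus at most one sequence of $x$-values down the remaining column gives $D_M(x)\ne0$. A nonconstant multiset of size $r$ has at least $r$ distinct orderings, and they are equally likely. ∎

**Lemma A.2.** *If $|Z|\le L$, then $\psi_Z$ is well defined and $|\psi_Z|\le1$. It vanishes at unbalanced vectors and equals $1$ at balanced members of $Z$.*

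*Proof.* By Lemma A.1 and a union bound, $\mathcal M_z$ contains at least a fraction $1-L/r=1/2$ of the arrangements of $z$. In particular it is nonempty. Each $D_M$ vanishes at unbalanced vectors, and hence so does $\psi_Z$.

If $x$ is equivalent to some $z\in Z^\circ$, the summand of $\psi_Z(x)$ indexed by $z$ is $1$. The other summands are $0$ by step 3 of the mechanism. If $x$ is equivalent to no member of $Z^\circ$, Lemma A.1 bounds each summand in absolute value by $(1/r)/(1/2)=1/L$. There are at most $L$ summands. ∎

We next prove (1). Let $B=\Gamma\sigma_i$. Given $Y=y$, the reports $\hat X_{i,s}$ are independent with laws $B_{y_s}$, and they are independent of $Z$. The number $\operatorname{sgn}(a_1,\dots,a_K)$ is the determinant whose rows are the unit vectors $e_{a_1},\dots,e_{a_K}$. For distinct tasks $s_1,\dots,s_K$, multilinearity gives
$$\mathbb E\big[\operatorname{sgn}(\hat X_{i,s_1},\dots,\hat X_{i,s_K})\mid Y=y\big]=\det(B_{y_{s_1}},\dots,B_{y_{s_K}})=\operatorname{sgn}(y_{s_1},\dots,y_{s_K})\det B.$$
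The rows of an arrangement use disjoint tasks, so $\mathbb E[D_M(\hat X_i)\mid Y=y]=D_M(y)(\det B)^r$. Linearity gives (1). Therefore, under any profile,
$$u_i=\tfrac12+\tfrac12(\det\sigma_i)^r(\det\Gamma)^r\,\mathbb E[\psi_Z(Y)].\tag{4}$$

By Hadamard's inequality, $|\det\sigma_i|\le1$, with equality only for permutation matrices. By Lemma A.2, $\mathbb E[\psi_Z(Y)]\le\Pr[Y\text{ is balanced}]$. So every profile and every adversary give
$$u_i\le\tfrac12+G(P).$$
If the rational peers are truthful, Lemma A.2 and the decoder's guarantee give
$$\mathbb E[\psi_Z(Y)]\ge(1-2\delta)\Pr[Y\text{ is balanced}]>0.$$
This expectation does not depend on $\sigma_i$. Thus (4) proves the best-response claims and condition 1.

The truthful profile pays at least $\frac12+(1-2\delta)G(P)$. Since $G(P)\le\frac12$, condition 2 holds with $\epsilon=\delta$. An uninformed strategy has determinant zero and earns exactly $\frac12$, which gives condition 3. Finally, $G$ is positive and continuous on the compact set $\mathcal P$, so $\gamma>0$. ∎

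## B PROOFS FOR THE LIST DECODER

### B.1 Proof of Lemma 5.2

For a nonempty set $S\subseteq[K]^m$, call a box *admissible for $S$* if $E_s=[K]$ at every task $s$ on which all members of $S$ agree. Let
$$v(S)=\max\sum_{y\in S}p_y(E^y),$$
where the maximum is over families $(E^y)_{y\in S}$ of pairwise disjoint admissible boxes. When $|S|\ge2$, the empty box is admissible. Hence $v(S)\ge1$ for every $S$, with equality for singletons.

**A recursion.** Let $|S|\ge2$. Choose a task $s$ on which $S$ is nonconstant, and partition $S$ by the label at $s$. Let $S_a$ and $S_b$ be the largest and second largest parts, with labels $a$ and $b$. Put $q=q_{ab}\le1/\lambda$.

Optimal boxes for $S_a$ and $S_b$ do not restrict task $s$. Intersect those for $S_a$ with $\{x_s\ne x_{ab}\}$, and those for $S_b$ with $\{x_s=x_{ab}\}$. Give all other members of $S$ the empty box. This family is disjoint and admissible. Since each $\Gamma^y$ is a product measure,
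$$v(S)\ge(1-q)\,v(S_a)+\lambda q\,v(S_b).$$
Equivalently,
$$\lambda-v(S)\le(1-q)\big(\lambda-v(S_a)\big)-\lambda q\big(v(S_b)-1\big).\tag{5}$$
Let $q_0=\min_{a\ne b}q_{ab}$. The first form shows that $v(S)\ge1+(\lambda-1)q_0$ whenever $|S|\ge2$.

**Exponential decay.** Let $\phi_N$ be the supremum of $\max\{0,\lambda-v(S)\}$ over all $m$ and all $S$ with $|S|\ge N$. Then $\phi_1\le\lambda-1$. Since $|S_a|\ge|S|/K$, inequality (5) gives $\phi_{KN}\le(1-q_0)\phi_N$. So there is $N_0$ with
$$\phi_{N_0}\le\lambda(\lambda-1)q_0^2.$$

Now let $|S|\ge N\ge KN_0$, so that $|S_a|\ge N_0$. If $|S_b|\ge2$, the right side of (5) is at most $\phi_{N_0}-\lambda(\lambda-1)q_0^2\le0$. If $|S_b|=1$, then $|S_a|\ge N-K+1$. Together these cases give
$$\phi_N\le(1-q_0)\,\phi_{N-K+1}\qquad(N\ge KN_0).$$
Thus $\phi_N$ decays exponentially, and some $L\le C(1+\log(1/d))$ has $\phi_{L+1}<d$. Since $\lambda-\frac1{1-\alpha}=\frac{\lambda d}{1-\alpha}\ge d$, this implies
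$$(1-\alpha)(\lambda-\phi_{L+1})>1.\tag{6}$$

**The binary case.** For $\mathcal G_\eta$ with $K=2$ we have $1-q=\lambda q=p$, where $p=1-\eta$. We claim that $\lambda-v(S)\le(\lambda-1)p^{|S|-1}$. This holds for singletons. For larger $S$, put $t_a=p^{|S_a|-1}$ and $t_b=p^{|S_b|-1}$. By induction and (5),
$$\lambda-v(S)\le p(\lambda-1)(t_a+t_b-1)\le p(\lambda-1)t_at_b=(\lambda-1)p^{|S|-1}.$$
So the condition on $L$ stated in the lemma also implies (6).

**The list is short.** By (6), we can choose $\xi>0$ with $(1-\alpha)(\lambda-\phi_{L+1})-(L+1)\xi>1$. Suppose the output contained a set $S$ of $L+1$ vectors. Summing the decoder's inequalities over an optimal disjoint family for $S$ would give
$$1\ge(1-\alpha)v(S)-(L+1)\xi>1,$$
a contradiction.

**The list contains the truth.** Condition on $Y=y$ and fix a box $E$. There are at least $(1-\alpha)n-1$ rational peers. Each independently reports in $E$ with probability at least $p_y(E)$, and adversarial reports can only add to the count. For $n\ge2/\xi$, a violation at $E$ requires the rational count to fall at least $\xi n/2$ below its mean. By Hoeffding's inequality this has probability at most $e^{-\xi^2n/2}$. There are at most $2^{Km}$ boxes. ∎

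### B.2 Proof of Theorem 5.3

Let $(w,\Gamma)\in\mathcal P$. For each $a\ne b$, since $\alpha<\operatorname{sep}_\Gamma(b\to a)$, some signal $x_{ab}$ satisfies $(1-\alpha)\Gamma_{b,x_{ab}}>\Gamma_{a,x_{ab}}$. We can therefore choose $\lambda>1/(1-\alpha)$ and numbers $q_{ab}$ with
$$\Gamma_{a,x_{ab}}<q_{ab}<\Gamma_{b,x_{ab}}/\lambda.$$
These strict inequalities persist on a neighborhood of $\Gamma$, so that neighborhood is $\lambda$-separated.

By compactness, finitely many such neighborhoods cover all the matrices in $\mathcal P$. Run Algorithm 1 for each of them and output the union of the lists. By Lemma 5.2, its size is bounded by some $L$ that does not depend on $m$ or $n$. Now set $m=2KL$. The failure probability is $e^{-\Omega(n)}$, and Theorem 4.2 applies. ∎

## C PROOF OF THEOREM 6.1

Shrink $\mathcal B$ to the set of stochastic matrices within distance $\rho$ of $\Gamma^*$. Choose $\rho>0$ small enough that:

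- all entries of $w^*$ and $\Gamma^*$ are at least $2\rho$;
- every $\Gamma\in\mathcal B$ is invertible;
- $(w,\Gamma)\in\mathcal P$ for every $\Gamma\in\mathcal B$ and every probability vector $w$ with $\|w-w^*\|\le\rho$.

All constants below depend only on the data fixed in the theorem, and not on $m$, $n$, or the mechanism.

Fix an $(\epsilon,\gamma)$-informed truthful mechanism and an agent $i$. Let $g(y,\Gamma)$ be her expected payment when all $n$ report vectors are i.i.d. from $\Gamma^y$. Put
$$U(w,\Gamma)=\sum_{y\in[K]^m}\Big(\prod_sw_{y_s}\Big)g(y,\Gamma).$$
This is a polynomial of degree at most $m$ in $w$, defined whether or not $(w,\Gamma)\in\mathcal P$.

The adversary is allowed to report truthfully. So for $(w,\Gamma)\in\mathcal P$ and every $\mathcal A\not\ni i$, condition 2 implies
$$|u_i(\tau_{\mathcal R},\sigma_{\mathcal A})-U(w,\Gamma)|\le\epsilon\qquad\text{for all }\sigma_{\mathcal A}.\tag{7}$$
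Letting every agent apply the same stochastic matrix $\sigma$, condition 2 also implies
$$U(w,\Gamma\sigma)\le U(w,\Gamma)+\epsilon.\tag{8}$$

### C.1 Hide one label

For $z\in[K]^m$ and $\bar\Gamma\in\mathcal B$, let $Q_{z,\bar\Gamma}$ be the distribution on $[K]^m$ proportional to $\max_{y\in N(z)}\bar\Gamma^y(\cdot)$. Let $f_{z,\bar\Gamma}(x)$ be agent $i$'s expected payment when she reports $x$ and her peers' report vectors are i.i.d. from $Q_{z,\bar\Gamma}$.

**Lemma C.1.** *There are $c_0,c,C_1>0$ such that the following holds with $\Delta=C_1^m(\epsilon+e^{-cn})$. If $\Gamma,\bar\Gamma\in\mathcal B$, $\|\Gamma-\bar\Gamma\|\le c_0/m$, and $y\in N(z)$, then*
$$\big|\,\mathbb E_{X\sim\Gamma^y}[f_{z,\bar\Gamma}(X)]-g(y,\Gamma)\,\big|\le\Delta.$$

*Proof.* Let $\alpha_1=(\alpha_0+\alpha)/2$ and $c_0=\rho\ln\frac{1-\alpha_0}{1-\alpha_1}$. The entries of $\bar\Gamma$ are at least $\rho$, so $\Gamma^y\le(1+\frac{c_0}{\rho m})^m\bar\Gamma^y\le e^{c_0/\rho}\bar\Gamma^y$. With (2), this gives
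$$(1-\alpha_1)\Gamma^y\le(1-\alpha_0)\bar\Gamma^y\le Q_{z,\bar\Gamma}.$$
Hence $Q_{z,\bar\Gamma}=(1-\alpha_1)\Gamma^y+\alpha_1Q'$ for some distribution $Q'$.

Work under the prior $(w^*,\Gamma)$. Form $J\subseteq[n]\setminus\{i\}$ by including each peer independently with probability $\alpha_1$.

Consider first an ideal experiment. If $Y=y$, the members of $J$ report independent draws from $Q'$. All other reports are truthful. Given $Y=y$, the peers' reports are i.i.d. from $Q_{z,\bar\Gamma}$ and independent of $X_i$. Agent $i$'s expected payment is therefore
$$U(w^*,\Gamma)+\Big(\prod_sw^*_{y_s}\Big)\Big(\mathbb E_{X\sim\Gamma^y}[f_{z,\bar\Gamma}(X)]-g(y,\Gamma)\Big).\tag{9}$$

A legal adversary can imitate this experiment. If $|J|\le\lfloor\alpha n\rfloor$, choose $\mathcal A\supseteq J$ of size $\lfloor\alpha n\rfloor$ with $i\notin\mathcal A$. On each task, the adversary estimates the label by the row of $\Gamma$ nearest to the empirical distribution of its own signals. It then acts as in the ideal experiment, using the estimate in place of $Y$. If $J$ is too large, choose any $\mathcal A\not\ni i$ of size $\lfloor\alpha n\rfloor$ and let it report truthfully.

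The set $J$ is independent of the labels and signals. So (7) applies for each value of $J$, and by averaging, the expected payment in this real experiment is within $\epsilon$ of $U(w^*,\Gamma)$.

The two experiments agree unless $|J|>\alpha n$ or some label is estimated incorrectly. Distinct rows of matrices in the compact set $\mathcal B$ are uniformly far apart, and $\alpha_1<\alpha$. By Hoeffding's inequality, the experiments differ with probability at most $C_0me^{-cn}$ for some constants $C_0,c>0$.

Payments lie in $[0,1]$, so the second term of (9) is at most $\epsilon+C_0me^{-cn}$ in absolute value. Dividing by $\prod_sw^*_{y_s}\ge\rho^m$ proves the lemma. ∎

The conclusion of Lemma C.1 does not involve $w^*$. We can therefore average it over label distributions that are not permissible.

### C.2 Merge the labels

Let $a=\pi(b)$, and let $w$ be any probability vector with $w_a>0$. To *merge $b$ into $a$* is to replace $(w,\Gamma)$ by $(w',\Gamma')$, where
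$$w'_a=w_a+w_b,\qquad w'_b=0,\qquad\Gamma'_a=\frac{w_a\Gamma_a+w_b\Gamma_b}{w_a+w_b}.$$
All other weights and rows are unchanged, including the row $\Gamma_b$. Note that $w'\Gamma'=w\Gamma$.

**Lemma C.2.** *If $\Gamma,\Gamma'\in\mathcal B$, then $|U(w,\Gamma)-U(w',\Gamma')|\le C_2m\Delta$.*

*Proof.* For $t\in[0,1]$, set
$$w_a(t)=w_a+tw_b,\qquad w_b(t)=(1-t)w_b,\qquad\Gamma_a(t)=\frac{w_a\Gamma_a+tw_b\Gamma_b}{w_a+tw_b},$$
and leave everything else fixed. The matrix $\Gamma(t)$ moves monotonically along the segment from $\Gamma$ to $\Gamma'$, which lies in $\mathcal B$. Split $[0,1]$ into at most $\lceil m/c_0\rceil$ intervals, on each of which $\Gamma(t)$ moves by at most $c_0/m$.

Fix one interval $I$, and let $\bar\Gamma$ be the value of $\Gamma(t)$ at its left endpoint. Write $\mu_t(k,j)=w_k(t)\Gamma_{k,j}(t)$ for the joint law of a label and a signal. Define
$$V(t)=\sum_{y,x\in[K]^m}\Big(\prod_s\mu_t(y_s,x_s)\Big)f_{y,\bar\Gamma}(x).$$
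Lemma C.1 with $z=y$ gives
$$|V(t)-U(w(t),\Gamma(t))|\le\Delta\qquad(t\in I).$$

The derivative of $\mu_t(k,j)$ is $w_b\Gamma_{b,j}$ for $k=a$, is $-w_b\Gamma_{b,j}$ for $k=b$, and is zero otherwise. Let $y^{s\to a}$ denote $y$ with coordinate $s$ replaced by $a$. Since $\Gamma_b(t)=\Gamma_b$, the product rule gives
$$V'(t)=w_b\sum_{s=1}^m\ \sum_{y:\,y_s=b}\Big(\prod_{s'\ne s}w_{y_{s'}}(t)\Big)\,\mathbb E_{X\sim\Gamma(t)^y}\big[f_{y^{s\to a},\bar\Gamma}(X)-f_{y,\bar\Gamma}(X)\big].$$
In each term, $y$ belongs to both $N(y^{s\to a})$ and $N(y)$. By Lemma C.1, both expectations are within $\Delta$ of $g(y,\Gamma(t))$. For each $s$, the product weights sum to $1$. Hence $|V'(t)|\le2m\Delta$ on $I$.

It follows that $U(w(t),\Gamma(t))$ changes by at most $2\Delta+2m\Delta|I|$ across $I$. Summing over the intervals proves the lemma. ∎

For a probability vector $q$, let $h(q)$ be agent $i$'s expected payment when all $nm$ individual reports are i.i.d. from $q$. Let $o$ be the root of the tree. Then $U(e_o,\Gamma)=h(\Gamma_o)$.

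**Lemma C.3.** *There is a nonempty open set $W$ of positive probability vectors, independent of $m$ and $n$, such that*
$$|U(w,\Gamma)-h(w\Gamma)|\le KC_2m\Delta\qquad\text{whenever }w\in W\text{ and }\|\Gamma-\Gamma^*\|\le\rho/2.$$

*Proof.* Let $W$ consist of the positive probability vectors for which, at every non-root $b$, the total weight of the subtree at $b$ is less than $\frac{\rho}{2K}w_{\pi(b)}$. This set is open in the simplex. It contains the vector with $w_b$ proportional to $t^{\operatorname{depth}(b)}$ when $t>0$ is small.

Merge every non-root label into its parent, handling children before their parents. When $b$ is merged, it carries the original weight of its subtree, and its parent has weight at least $w_{\pi(b)}$. So each merge moves the matrix by at most $\rho/(2K)$, and all intermediate matrices lie in $\mathcal B$.

At the end, all weight is on the root. Merging preserves the marginal, so the root's row is $w\Gamma$. Apply Lemma C.2 to each of the $K-1$ merges. ∎

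### C.3 Compare with uninformed play

For $\Gamma\in\mathcal B$, define
$$H_\Gamma(q)=U(q\Gamma^{-1},\Gamma),$$
a polynomial of degree at most $m$ on the hyperplane $\sum_xq_x=1$. Multiplication by $\Gamma^{-1}$ preserves this hyperplane, because $\Gamma\mathbf 1=\mathbf 1$. Write $H_*=H_{\Gamma^*}$. All vectors $q,q'$ below lie in the hyperplane.

**The payment essentially depends only on the marginal.** Pick $w^\circ\in W$ and put $q^\circ=w^\circ\Gamma^*$. By continuity, there is $\rho_1\in(0,\rho/2]$ such that $q\Gamma^{-1}\in W$ whenever $\|q-q^\circ\|\le\rho_1$ and $\|\Gamma-\Gamma^*\|\le\rho_1$.

For such $q$ and $\Gamma$, Lemma C.3 puts both $H_\Gamma(q)$ and $H_*(q)$ within $KC_2m\Delta$ of $h(q)$. Applying Lemma 3.2 to $H_\Gamma-H_*$ gives a constant $C_3$ such that
$$|H_\Gamma(q)-H_*(q)|\le C_3^m\Delta\tag{10}$$
for every probability vector $q$ and every stochastic $\Gamma$ within $\rho_1$ of $\Gamma^*$.

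**The dependence on the marginal is nearly constant.** Let $q^*=w^*\Gamma^*$, which is positive. Choose a constant $\rho_2\in(0,1]$ so small that, whenever $q$ and $q'$ are within $\rho_2$ of $q^*$:

- $w:=q(\Gamma^*)^{-1}$ is within $\rho$ of $w^*$;
- $\nu:=q+(q'-q)/\rho_1$ is a probability vector.

For such $q$ and $q'$, let $\sigma=(1-\rho_1)I+\rho_1\mathbf 1\nu$. This strategy replaces the signal by a draw from $\nu$ with probability $\rho_1$. We have $q\sigma=q'$, $\|\Gamma^*\sigma-\Gamma^*\|\le\rho_1$, and $(w,\Gamma^*)\in\mathcal P$. By (8),
$$H_{\Gamma^*\sigma}(q')=U(w,\Gamma^*\sigma)\le U(w,\Gamma^*)+\epsilon=H_*(q)+\epsilon.$$
With (10), this gives $H_*(q')\le H_*(q)+\epsilon+C_3^m\Delta$.

The roles of $q$ and $q'$ can be exchanged. Hence $|H_*(q)-H_*(q^*)|\le\epsilon+C_3^m\Delta$ whenever $\|q-q^*\|\le\rho_2$. A second application of Lemma 3.2, evaluated at the root's row $\Gamma^*_o$, yields
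$$|H_*(\Gamma^*_o)-H_*(q^*)|\le(2/\rho_2)^m(\epsilon+C_3^m\Delta).\tag{11}$$

**Conclusion.** Under the prior $(w^*,\Gamma^*)$, the value $H_*(q^*)=U(w^*,\Gamma^*)$ is agent $i$'s payment when everyone is truthful. The value $H_*(\Gamma^*_o)=U(e_o,\Gamma^*)=h(\Gamma^*_o)$ is her payment when everyone ignores their signals and draws reports from $\Gamma^*_o$. By condition 3, the first exceeds the second by at least $\gamma$. Substituting $\Delta=C_1^m(\epsilon+e^{-cn})$ into (11) gives (3). ∎

## D REMAINING PROOFS

### D.1 Proof of Proposition 6.3

As in [16], measure the dependence of a pair of variables by the total variation distance between their joint law and the product of their marginals. Two agents' signals on a task have joint law $\Gamma^\top\operatorname{diag}(w)\Gamma$. This matrix is invertible, so it is not a product distribution. By compactness, its dependence is at least some $\zeta>0$ throughout $\mathcal P$.

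Say that peer $j$ *supports* $i$ if the empirical joint law of their reports has dependence at least $\zeta/2$. Let $R=n-\lfloor\alpha n\rfloor-1\ge(1-\alpha)n/2$ be the number of rational peers. Pay
$$\mathcal L_i=\min\Big\{1,\ \frac{\text{number of peers supporting }i}{R}\Big\}.$$

Under truth-telling, Hoeffding's inequality shows that each rational peer supports $i$ with probability at least $1-Ce^{-cm}$. The payment is at least the fraction of rational peers who do so. Hence $u_i\ge1-Ce^{-cm}$, which gives conditions 1 and 2.

Suppose instead that $i$ is uninformed. Her reports are i.i.d. and independent of all other reports. Condition on any peer's report vector $x$, and let $t_b$ be the frequency of $b$ in $x$. The $(a,b)$ entry of the empirical joint law minus the product of its marginals is
$$\frac1m\sum_s\mathbf 1[\hat X_{i,s}=a]\big(\mathbf 1[x_s=b]-t_b\big).$$
This average has mean zero and independent bounded terms. After adjusting $C$ and $c$, each peer therefore supports $i$ with probability at most $Ce^{-cm}$. So $u_i\le2Ce^{-cm}/(1-\alpha)$, and condition 3 holds with $\gamma=1/2$ for large $m$. ∎

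### D.2 Proof of Theorem 7.1

Put $\lambda=p/\eta$, so that $\alpha^*=1-1/\lambda$. For every $k$,
$$(1-\alpha)\big(\lambda-(\lambda-1)p^k\big)=1+\lambda\big[(\alpha^*-\alpha)-(1-\alpha)\alpha^*p^k\big].\tag{12}$$
If $\alpha<\alpha^*$, this exceeds $1$ when $k>\ell(\alpha)$ and is less than $1$ when $k<\ell(\alpha)$. If $\alpha\ge\alpha^*$, it is less than $1$ for every $k$.

**Upper bounds.** The class $\mathcal P_\eta$ is compact. To see that its priors are nondegenerate, suppose $v\Gamma=0$. Then $v\mathbf 1=v\Gamma\mathbf 1=0$, so $v(\Gamma-\eta\mathbf 1\mathbf 1^\top)=0$. The matrix $\Gamma-\eta\mathbf 1\mathbf 1^\top$ has nonpositive off-diagonal entries and row sums $1-K\eta>0$. It is strictly diagonally dominant, so $v=0$.

For $\alpha<\alpha^*$, apply Lemma 5.2 to $\mathcal G_\eta$ and then apply Theorem 4.2. This gives error $e^{-\Omega(n)}$ and an exact equilibrium with
$$2KL=O\Big(1+\log\frac1{\alpha^*-\alpha}\Big)=O(1+\ell(\alpha))$$
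tasks. For $K=2$, identity (12) allows $L=\lfloor\ell(\alpha)\rfloor+1$, which gives $4\lfloor\ell(\alpha)\rfloor+4$ tasks.

**Lower bounds.** Let $\Gamma[t]$ be the stochastic matrix whose off-diagonal entries all equal $t$. Fix any rooted tree. For $\Gamma=\Gamma[\eta]$ and $y\in N(z)$, we have $\Gamma^y(x)\le\lambda\Gamma^z(x)$ for every $x$. At $x=z$ we have the stronger bound $\Gamma^y(z)\le\Gamma^z(z)=p^m$. Therefore
$$\Lambda_m(\Gamma[\eta])\le\lambda-(\lambda-1)p^m.$$

Fix $m$, and suppose that either $\alpha\ge\alpha^*$, or $\alpha<\alpha^*$ and $m<\ell(\alpha)$. By (12), $(1-\alpha)\Lambda_m(\Gamma[\eta])<1$. Since $\Lambda_m$ is continuous, (2) holds for some $\alpha_0<\alpha$ on a neighborhood of $\Gamma[\eta']$, for some $\eta'$ slightly below $\eta$.

With uniform $w^*$, the prior $(w^*,\Gamma[\eta'])$ is interior to $\mathcal P_\eta$. Theorem 6.1 then rules out a fixed $\gamma>0$ together with $\epsilon_n\to0$. This completes parts 1 and 2.

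**Part 3.** As $\eta'\uparrow\eta$,
$$\alpha_+(\Gamma[\eta'])=1-\frac{\eta'}{1-(K-1)\eta'}\longrightarrow\alpha^*.$$
So Corollary 6.2 applies when $\alpha>\alpha^*$. For $n\ge c^{-1}\ln(1/\epsilon)$ it gives $\gamma\le2C^m\epsilon$, and hence $m=\Omega(\log(1/\epsilon))$. Proposition 6.3 gives the matching upper bound. ∎

### D.3 Proof of Theorem 7.2

An invertible $2\times2$ matrix has no zero column. So in the formula $\operatorname{sep}_\Gamma(b\to a)=1-\min_x\Gamma_{a,x}/\Gamma_{b,x}$, the ratios are continuous functions with values in $[0,\infty]$. Thus $\alpha_-=\alpha_+$ is continuous on $\mathcal P$, and its minimum is attained.

If $\alpha<\alpha^*(\mathcal P)$, Theorem 5.3 applies. If $\alpha>\alpha^*(\mathcal P)$, continuity and the density of interior priors give an interior prior with $\alpha_+(\Gamma)<\alpha$, and Corollary 6.2 applies. ∎
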